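# The Price of a Latent Utility: Margin Bounds for Ordinal Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

The large margin approach to ordinal regression of Herbrich, Graepel, and Obermayer classifies a pair of objects by the difference of a latent utility. We ask how much margin this can cost, compared with a linear classifier on arbitrary features of the pair, when the kernel of the utility is chosen optimally for the class of targets.

For two ranks and $n$ objects, an explicit kernel converts a margin $\gamma$ on pairs into a utility margin $\sqrt{2\gamma}\,n^{-1/4}$. We construct classes for which this is optimal up to a constant factor when $n^{-1/2}\le\gamma\le(\ln n)^{-2}$, and up to a further factor $n^{O(\sqrt\gamma)}$ for larger $\gamma$. For $q$ ranks we obtain a utility margin $q^{-O(1/\gamma)}n^{-1/4}$. In contrast to the case of two ranks, for $3\le q\le n$ there are classes with a pair margin of order $(\ln n)^{-3}$ on which no utility kernel improves on table lookup by more than a factor $O((\ln n)^{1/4})$. In all our examples the classifier on pairs is itself transitive, so the loss is caused by the utility representation alone.

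## 1 Introduction

A learning machine expresses its prior knowledge through the way it represents hypotheses. For kernel methods the quality of a representation is measured by the margin it gives to the possible targets (Vapnik 1998; Shawe-Taylor et al. 1998). Two representations may describe the same targets with very different margins.

In ordinal regression a target assigns one of $q$ ordered ranks to each object, and a prediction is judged on pairs of objects of different rank. Herbrich et al. (1999) observed that a general classifier on pairs need not be transitive. They therefore required it to have the form $U(x)-U(x')$, where the *utility* $U$ is linear in a feature space. Their justification is the representation theorem for weak orders, by which every ranking has some utility. Their algorithm and their Theorem 4, however, rest on the *margin* of the utility, and the representation theorem says nothing about margins.

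In this paper we study the quantitative version of that representation theorem. Suppose that a class of rankings of $n$ objects has margin $\gamma$ under some kernel on pairs. Let $\Gamma_q(n,\gamma)$ be the utility margin that the best kernel on objects can then guarantee. Storing the ranks in a table always gives a margin of order $1/(q\sqrt n)$. We prove the following, where $c$ and $C$ are absolute constants and $n$ is large.

| ranks | margin on pairs | $\Gamma_q(n,\gamma)$ |
|---|---|---|
| $q=2$ | $n^{-1/2}\le\gamma\le(\ln n)^{-2}$ | $\Theta(\sqrt\gamma\,n^{-1/4})$ |
| $\ln q=o(\gamma\ln n)$ | $\gamma\to0$ | $n^{-1/4+o(1)}$ |
| $3\le q\le n$ | $\gamma\le c(\ln n)^{-3}$ | $1/(q\sqrt n)$, up to $O((\ln n)^{1/4})$ |
| $C\ln n\le q\le n$ | $\gamma\le c/\ln n$ | $1/(q\sqrt n)$, up to $O((\ln n)^{3/4})$ |

The first line is our main result. It says that the attainable utility margin is the geometric mean of the margin on pairs and the margin of the table.

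The closest earlier work is of two kinds. General kernels on pairs were studied by Pahikkala et al. (2010), Waegeman et al. (2012), and Chau et al. (2022). The advantage over utilities established there is the ability to represent *intransitive* relations. Our targets and our classifiers on pairs are transitive. Limits on the margin and dimension of arbitrary embeddings are known for binary classification (Ben-David et al. 2002; Forster 2002; Linial et al. 2007; Alon et al. 2016; Kamath et al. 2020), but these do not compare the two representations. Indeed, by our Theorem 1, a binary class with margin $O(n^{-1/2})$, such as the Hadamard class, also has margin $O(n^{-1/2})$ on pairs. We know of no earlier general conversion that improves on the table.

In Section 2 we define the two representations. In Section 3 we give the conversion for two ranks and the matching example. In Section 4 we extend the conversion to more ranks and show where it breaks down. The appendices contain one technical proof and the results quoted from the literature.

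**Notation** Vectors are set in bold, $\mathbf e_i$ is a standard basis vector, and $\|\cdot\|$ is the Euclidean or Hilbert norm. Expectations are written $\mathbf E$. For a function $g$ of two objects and weights $\mu,\nu$ on the objects, we write $g(x,\nu)=\sum_z\nu(z)g(x,z)$ and $g(\mu,\nu)=\sum_x\mu(x)g(x,\nu)$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 2 Two Representations of a Ranking

Let $X$ be a set of $n\ge2$ objects and let $\mathcal H$ be a class of mappings $h:X\to\{1,\dots,q\}$, where $q\ge 2$. Feature maps may depend on $\mathcal H$, but not on the target $h$.

**Utility representations** A *utility representation with margin $\gamma$* consists of vectors $\Phi(x)$ and $\mathbf w_h$ in the unit ball of a Hilbert space such that

$$h(x)>h(x')\quad\Rightarrow\quad\langle\mathbf w_h,\Phi(x)\rangle-\langle\mathbf w_h,\Phi(x')\rangle\ge\gamma .\tag{1}$$

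These are the normalized hard margin constraints of Herbrich et al. (1999). We write $\gamma_U(\mathcal H)$ for the supremum of the margins $\gamma\le2$ that can be attained. The *table* $\Phi(x)=\mathbf e_x$, with weights $(2h(x)-q-1)/((q-1)\sqrt n)$, shows that

$$\gamma_U(\mathcal H)\ge\frac{2}{(q-1)\sqrt n}.\tag{2}$$

**Preference representations** A *preference representation with margin $\gamma\in(0,1]$* consists of vectors $\Psi(x,x')=-\Psi(x',x)$ and $\mathbf w_h$ in a unit ball such that

$$h(x)>h(x')\quad\Rightarrow\quad g_h(x,x'):=\langle\mathbf w_h,\Psi(x,x')\rangle\ge\gamma .\tag{3}$$

As in (1), nothing is required of pairs of equal rank. We call the representation *transitive* if for each $h$ there is a function $v_h:X\to\mathbb R$ with

$$\operatorname{sign}g_h(x,x')=\operatorname{sign}\big(v_h(x)-v_h(x')\big)\qquad\text{for all }x,x'.$$

A utility representation gives a transitive preference representation with half the margin, through $\Psi(x,x')=(\Phi(x)-\Phi(x'))/2$. The converse direction is measured by

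$$\Gamma_q(n,\gamma)=\min\{\gamma_U(\mathcal H):\mathcal H\text{ has a preference representation with margin }\gamma\}.$$

Our lower bounds on $\Gamma_q$ hold for all preference representations, and our examples are transitive. All results therefore remain true if transitivity is added to this definition.

Not every rank has to occur, so $\Gamma_q$ is nonincreasing in $q$. Duplicating an object preserves both margins and transitivity, so it suffices to construct examples on at most $n$ objects.

## 3 The Price of a Utility for Two Ranks

In this section we first construct a kernel on objects from a kernel on pairs. We then show that the construction is essentially optimal in the worst case.

**The conversion** We describe an object by its identity and by its comparisons with all objects:

$$\Phi(x)=\frac1{\sqrt2}\Big(\mathbf e_x,\ \frac1{\sqrt n}\big(\Psi(x,z)\big)_{z\in X}\Big).\tag{4}$$

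Clearly $\|\Phi(x)\|\le1$. If $\mathcal K$ is the kernel of $\Psi$, the kernel of $\Phi$ is

$$K(x,x')=\frac12\,\mathbf 1[x=x']+\frac1{2n}\sum_z\mathcal K\big((x,z),(x',z)\big).$$

**Theorem 1.** *Let $q=2$ and let $\mathcal H$ have a preference representation with margin $\gamma$. Then the feature map (4) gives a utility representation with margin $\sqrt{2\gamma}\,n^{-1/4}$.*

*Proof.* Fix a nonconstant $h$. Let $\mu_1$ and $\mu_2$ be probability distributions on the objects of rank 1 and rank 2. Put $a=\mu_2+\mu_1$ and $b=\mu_2-\mu_1$. The supports are disjoint, so $\|a\|=\|b\|$. Antisymmetry gives $g_h(\mu_i,\mu_i)=0$, and hence

$$g_h(b,a)=2g_h(\mu_2,\mu_1)\ge2\gamma .$$

With $\mathbf y_z=\sum_xb(x)\Psi(x,z)$, the Cauchy–Schwarz inequality yields

$$2\gamma\le\sum_za(z)\langle\mathbf w_h,\mathbf y_z\rangle\le\|b\|\Big(\sum_z\|\mathbf y_z\|^2\Big)^{1/2}.$$

By the inequality of arithmetic and geometric means,

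$$\Big\|\sum_xb(x)\Phi(x)\Big\|^2=\frac12\Big(\|b\|^2+\frac1n\sum_z\|\mathbf y_z\|^2\Big)\ge\frac{2\gamma}{\sqrt n}.$$

Thus the convex hulls of the two ranks in feature space have distance at least $\sqrt{2\gamma}\,n^{-1/4}$. The unit vector along a shortest segment between the hulls satisfies (1) with this margin. □

**A matching example** The example imitates a retrieval system with two stages. A linear score settles the rank of every object outside a narrow band, and within part of the band the ranks are random. No two objects lie together in many bands. A feature of a *pair* therefore has to store few random bits, whereas a feature of a single object has to store many. Random signs on a graph without large complete bipartite subgraphs were used by Ben-David et al. (2002) and Alon et al. (2016) to obtain hard classes of small VC dimension. The additional task here is to give a large margin to every pair of different rank.

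**Theorem 2.** *Let $n^{-1/2}\le\gamma\le1$ and put $\varepsilon=\sqrt\gamma\,n^{-1/4+20\sqrt\gamma}$. There is a class $\mathcal H$ of at most $n$ mappings into two ranks that has a transitive preference representation with margin $\gamma$ and satisfies the following.*

*(i) $\gamma_U(\mathcal H)\le160\,\varepsilon$.*

*(ii) For every $\Phi:X\to\mathbb R^d$ with $1\le d<(80\varepsilon)^{-2}$, there are an $h\in\mathcal H$ and a set of objects, containing both ranks, on which every linear utility inverts or ties more than $1/100$ of the pairs of different rank.*

**Corollary 1.** *For $n\ge 3$ and $n^{-1/2}\le\gamma\le(\ln n)^{-2}$,*

$$\sqrt{2\gamma}\,n^{-1/4}\ \le\ \Gamma_2(n,\gamma)\ \le\ C\sqrt\gamma\,n^{-1/4}.$$

*In the same range, consider classes of at most $n$ mappings into two ranks with preference margin $\gamma$. The number of features that an error-free linear utility needs in the worst case lies between $c\sqrt n/\gamma$ and $C\sqrt n\ln n/\gamma$.*

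*Proof.* If $\varepsilon\ge1/80$, take a single nonconstant $h$ and $\Psi(x,x')=h(x)-h(x')$. Then (i) is trivial and (ii) is vacuous.

Assume now that $\varepsilon<1/80$. This forces $\gamma<1/6400$ and $n\ge\gamma^{-2}>4\cdot10^7$. Set

$$L=\ln n,\quad \rho=5\sqrt\gamma,\quad D=\Big\lceil\frac{4L}{\rho^2}\Big\rceil,\quad p=\frac{n^{-1/2-\rho}}{16\gamma},\quad \delta=\max\{p,\rho\sqrt L\},\quad T=\frac1{32\gamma^2}.$$

Then $\rho<1/16$ and $p\le1/16$. Define $t\ge0$ by

$$\delta\exp\Big(-\frac{t^2}{2(1+\rho)}\Big)=p.\tag{5}$$

Since $1\le\delta/p\le\sqrt L\,n^{9/16}\le n$, we have $t\le2\sqrt L$.

*Step 1: the bands.* Fix unit vectors $\mathbf u_x\in\mathbb R^D$ with $|\langle\mathbf u_x,\mathbf u_{x'}\rangle|\le\rho$ for $x\ne x'$. They exist because two normalized random sign vectors violate this bound with probability at most $2e^{-D\rho^2/2}\le2n^{-2}$. Draw independent standard Gaussian vectors $\mathbf a_1,\dots,\mathbf a_n\in\mathbb R^D$ and put

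$$S_i(x)=\frac{\langle\mathbf a_i,\mathbf u_x\rangle-t}{\delta},\qquad B_i=\{x:0<S_i(x)\le3\},\qquad I_i=\{x:1<S_i(x)\le2\}.$$

We claim that the following hold together with positive probability:

- (a) $\|\mathbf a_i\|\le2\sqrt D$ for all $i$.
- (b) Any two distinct objects lie together in fewer than $T$ of the bands $B_i$.
- (c) $M:=\sum_i|I_i|\ge n/(96\varepsilon^2)$.

By Gaussian concentration, (a) fails with probability at most $ne^{-D/2}\le1/n$.

For (b), the variables $\langle\mathbf a_i,\mathbf u_x\rangle$ and $\langle\mathbf a_i,\mathbf u_{x'}\rangle$ are standard Gaussians with correlation at most $\rho$ in absolute value. On $[t,\infty)^2$ their joint density is at most $e^{-t^2/(1+\rho)}/(2\pi\sqrt{1-\rho^2})$. Multiplying by the area $9\delta^2$ and using (5) gives $P(x,x'\in B_i)\le2p^2$. The number of common bands is therefore binomial with mean $\lambda\le2np^2=n^{-2\rho}T/4$. By the Chernoff bound it reaches $T$ with probability at most

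$$(e\lambda/T)^T\le n^{-2\rho T}\le n^{-3}.$$

So (b) fails with probability at most $1/n$.

For (c), note that $P(x\in I_i)\ge\delta e^{-(t+2\delta)^2/2}/\sqrt{2\pi}$. If $\delta=p$, then $t=0$ and this is at least $p/3$. If $\delta=\rho\sqrt L$, then by (5) it is at least

$$\frac p3\exp\Big(-\frac{\rho t^2}2-2t\delta-2\delta^2\Big)\ge\frac p3\,n^{-7\rho}.$$

In both cases

$$k:=\mathbf E|I_i|\ge \frac{n^{1/2-8\rho}}{48\gamma}=\frac1{48\varepsilon^2}>133 .$$

The numbers $|I_i|$ are independent and lie in $[0,n]$, so $M$ has mean $nk$ and variance at most $n^2k$. Chebyshev's inequality gives $P(M<nk/2)\le4/k<0.04$. This proves the claim. We fix vectors $\mathbf a_i$ satisfying (a)–(c).

*Step 2: the class and its preference representation.* Given signs $\sigma_{ix}\in\{\pm1\}$ for $x\in I_i$, let $\mathcal H$ consist of the mappings

$$h_i(x)=\begin{cases}1&\text{if }S_i(x)\le1,\\ (3+\sigma_{ix})/2&\text{if }x\in I_i,\\ 2&\text{if }S_i(x)>2.\end{cases}$$

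Define

$$G_i(x,x')=\begin{cases}h_i(x)-h_i(x')&\text{if }x,x'\in B_i,\\ S_i(x)-S_i(x')&\text{otherwise.}\end{cases}$$

Let $h_i(x)=2$ and $h_i(x')=1$, so that $S_i(x)>1$ and $S_i(x')\le2$. Either both objects are in $B_i$, or $S_i(x)>3$, or $S_i(x')\le0$. In each case $G_i(x,x')\ge1$.

Let $v_i$ equal $h_i$ on $B_i$ and $S_i$ elsewhere. Both $v_i$ and $S_i$ map $B_i$ into $(0,3]$ and all other objects outside this interval. Hence $G_i(x,x')$ always has the sign of $v_i(x)-v_i(x')$, which is transitivity.

It remains to realize $\gamma G_i$ in the form (3). The antisymmetric correction

$$r_i(x,x')=G_i(x,x')-S_i(x)+S_i(x')$$

vanishes unless $x$ and $x'$ are distinct members of $B_i$. It is at most 2 in absolute value, because $|h_i-S_i|\le1$ on $B_i$. Put

$$\Psi(x,x')=\Big(\frac{\mathbf u_x-\mathbf u_{x'}}4,\ 2\gamma\big(r_i(x,x')\big)_{i\le n}\Big),\qquad\mathbf w_i=\Big(\frac{4\gamma}{\delta}\mathbf a_i,\ \frac12\mathbf e_i\Big).$$

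Then $\langle\mathbf w_i,\Psi(x,x')\rangle=\gamma G_i(x,x')$. By (b), $\|\Psi(x,x')\|^2\le\frac14+16\gamma^2T=\frac34$. By (a), together with $D\le5L/\rho^2$ and $\delta^2\ge\rho^2L$,

$$\|\mathbf w_i\|^2\le\frac{320\gamma^2}{\rho^4}+\frac14=\frac{320}{625}+\frac14<1 .$$

Every choice of signs thus gives a transitive preference representation with margin $\gamma$.

*Step 3: the utility margin.* Choose the $M$ signs independently and uniformly. By Hoeffding's inequality and a union bound, with probability at least $1-4^ne^{-2n}$,

$$\sum_i\sum_{x\in I_i}\sigma_{ix}\alpha_i\beta_x\le2\sqrt{nM}\qquad\text{for all }\alpha_i,\beta_x\in\{\pm1\}.\tag{6}$$

Consider a utility representation $\Phi,\mathbf w_i'$ with margin $\gamma'\le2$. There are thresholds $\theta_i\in[-1,1]$ with

$$\sigma_{ix}\big(\langle\mathbf w'_i,\Phi(x)\rangle-\theta_i\big)\ge\gamma'/2\qquad(x\in I_i).$$

For a nonconstant $h_i$ take the midpoint of the gap between the ranks. For a constant $h_i$ replace $\mathbf w'_i$ by $\mathbf 0$ and take $\theta_i=\pm1$.

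The vectors $(\mathbf w_i',-\theta_i)$ and $(\Phi(x),1)$ have norm at most $\sqrt2$. Summing the $M$ inequalities and applying Grothendieck's inequality (Fact 1 in Appendix B) to (6), we obtain $M\gamma'/2\le8\sqrt{nM}$. By (c), $\gamma'\le16\sqrt{96}\,\varepsilon<160\varepsilon$. So (6) implies (i).

*Step 4: the dimension.* It suffices to treat the largest admissible $d$. The $M$ expressions $\langle\mathbf w'_i,\Phi(x)\rangle-\theta_i$ with $x\in I_i$ are quadratic polynomials in $m=(2d+1)n$ real variables, and (c) gives $M/m\ge20$. By Warren's theorem (Fact 2) they have at most $(8eM/m)^m\le2^{M/2}$ strict sign patterns. A Hamming ball of radius $M/10$ contains at most $2^{0.47M}$ points. With probability at least $1-2^{-0.03M}$, therefore, every such pattern differs from $\sigma$ in more than $M/10$ places. We fix $\sigma$ with this property and with (6).

Suppose that (ii) fails for some $\Phi$. On each $I_i$ containing both ranks, some linear utility $U_i$ then inverts or ties at most $1/100$ of the pairs of different rank. Let $\theta_i$ be the least number such that more than a tenth of the rank 2 objects of $I_i$ have $U_i\le\theta_i$. At most a tenth of them have $U_i<\theta_i$. At most a tenth of the rank 1 objects of $I_i$ have $U_i\ge\theta_i$, since otherwise more than $1/100$ of the pairs would be inverted or tied.

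Lowering $\theta_i$ slightly gives a strict sign pattern with at most $|I_i|/10$ errors. Sets $I_i$ with only one rank can be classified without error. This contradicts the choice of $\sigma$ and proves (ii).

For the corollary, note that $n^{20\sqrt\gamma}\le e^{20}$ in the stated range. The margin bounds follow from Theorem 1 and (i). The lower bound on the dimension follows from (ii), and the upper bound from Theorem 1 and random projection (Fact 3). □

The capacity that margin bounds assign to linear functions is of the order of the inverse squared margin. In the range of Corollary 1, the passage from pairs to utilities thus turns a capacity $\gamma^{-2}$ into $\sqrt n/\gamma$ in the worst case. Theorem 2 also applies to constant margins. For every $\eta>0$ there are classes whose preference margin does not depend on $n$, while their utility margin is $O(n^{-1/4+\eta})$.

## 4 The Price of a Utility for More Ranks

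With more than two ranks, the utility must confine each inner rank to an interval, and Theorem 1 cannot simply be applied to one boundary at a time. We show that the exponent $1/4$ survives when $\gamma$ is large enough, and that it is lost at inverse polylogarithmic margins.

**The conversion** We compare each object with a suitable distribution on every rank. The distributions are smoothed versions of maximal lotteries (Fishburn 1984). Turning pairwise selection into a membership test by means of reference objects goes back to Ko (1983). We also compose a linear function with a polynomial inside the feature space, as in Shalev-Shwartz et al. (2011).

**Theorem 3.** *If a class $\mathcal H$ of mappings into $q\ge2$ ranks has a preference representation with margin $\gamma$, then*

$$\gamma_U(\mathcal H)\ge q^{-C/\gamma}\,n^{-1/4}.$$

*Proof.* By Fact 4 there is an odd polynomial $A(t)=\sum_l\alpha_lt^l$ of degree $j\le C\gamma^{-1}\ln(4q)$ with $|A|\le1$ on $[-1,1]$ and $A\ge1-1/(4q)$ on $[\gamma,1]$. Its Chebyshev coefficients are at most 2 in absolute value, and the absolute values of the coefficients of the $l$-th Chebyshev polynomial sum to at most $3^l$. Hence

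$$\Lambda:=\sum_l|\alpha_l|\le3^{j+1}\le q^{C/\gamma}.$$

The function $G_h=A\circ g_h$ is antisymmetric. It is the inner product of

$$\tilde\Psi=\Lambda^{-1/2}\big(\sqrt{|\alpha_l|}\,\Psi^{\otimes l}\big)_l\qquad\text{and}\qquad\tilde{\mathbf w}_h=\Lambda^{1/2}\big(\operatorname{sign}(\alpha_l)\sqrt{|\alpha_l|}\,\mathbf w_h^{\otimes l}\big)_l,$$

whose norms are at most 1 and $\Lambda$. Let $\Phi$ be the map (4) formed with $\tilde\Psi$. For any $\nu,f:X\to\mathbb R$, the function

$$U(x)=G_h(x,\nu)+f(x)\tag{7}$$

is linear in $\Phi(x)$, with a weight vector of norm at most $\sqrt2\,(\Lambda\sqrt n\,\|\nu\|+\|f\|)$.

Fix $h$ and put $k=\lceil\sqrt n\rceil$. Call a rank *large* if it contains at least $k$ objects, and number the large ranks $1,\dots,m$ in increasing order. The distributions on the $i$-th large rank with all weights at most $1/k$ form a nonempty polytope. On this polytope the antisymmetric bilinear game $G_h$ has value zero. By the minimax theorem it contains a $\nu_i$ with $G_h(\mu,\nu_i)\ge0$ for every $\mu$ in the polytope.

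Call an object $x$ of the $i$-th large rank *regular* if $G_h(x,\nu_i)\ge0$. Fewer than $k$ objects of this rank are not regular, for otherwise the uniform distribution $\mu$ on them would give $G_h(\mu,\nu_i)<0$.

Put $\nu=\sum_i\nu_i$, and let $x$ be a regular object of the $i$-th large rank. In $G_h(x,\nu)$, each lower large rank contributes $1$ and each higher one contributes $-1$, up to an error of $1/(4q)$ each. Its own rank contributes a number in $[0,1]$. Therefore

$$G_h(x,\nu)\in J_i:=\big[\,2i-m-\tfrac54,\ 2i-m+\tfrac14\,\big].$$

Consecutive intervals $J_i$ are separated by gaps of length $1/2$.

We set $f=0$ on regular objects and use $f$ to place the others. The remaining objects of the $i$-th large rank receive the utility $2i-m-1$. The objects of a rank $r$ that is not large, and that has $i$ large ranks below it, receive the utility

$$2i-m+\frac14+\frac r{2q+2}.$$

Now $U$ orders all objects of different rank correctly, with differences of at least $1/(2q+2)$.

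The function $f$ is supported on fewer than $qk\le2q\sqrt n$ objects, and $|f|\le2m+1\le3q$. Moreover $\|\nu\|^2\le q/k\le q/\sqrt n$. The weight vector of (7) thus has norm at most $(2\Lambda+6)q^{3/2}n^{1/4}$. Normalizing it proves the theorem. □

**Classes that reduce every utility to a table** The next theorem shows that the polynomial dependence on $\gamma$ in Theorem 1 is special to two ranks.

**Theorem 4.** *Let $n\ge C$ and $3\le q\le n$.*

*(i) There is a class of mappings into $q$ ranks that has a transitive preference representation with margin $c(\ln n)^{-3}$ and satisfies*

$$\gamma_U(\mathcal H)\le\frac{C(\ln n)^{1/4}}{q\sqrt n}.$$

*(ii) If $q\ge C\ln n$, there is a class of mappings into $q$ ranks that has a transitive preference representation with margin $c/\ln n$ and satisfies*

$$\gamma_U(\mathcal H)\le\frac{C(\ln n)^{3/4}}{q\sqrt n}.$$

**Corollary 2.** *Let $n\to\infty$, with $q$ and $\gamma$ depending on $n$. If $\gamma\to0$ and $\ln q=o(\gamma\ln n)$, then $\Gamma_q(n,\gamma)=n^{-1/4+o(1)}$. If $3\le q\le n$ and $\gamma\le c(\ln n)^{-3}$, or if $C\ln n\le q\le n$ and $\gamma\le c/\ln n$, then $\Gamma_q(n,\gamma)=q^{-1}n^{-1/2+o(1)}$.*

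*Proof.* Both constructions use the following lemma, which is proved in Appendix A.

**Lemma 1.** *For every $N\ge C$ there are an integer $D$ with $2\le D\le C\ln N$, a nonempty finite set $\mathcal A$ of vectors of norm $\sqrt D$, and vectors $\mathbf x_1,\dots,\mathbf x_N$ of norm $\sqrt{2D}$ with the following properties.*

*(a) All $u_{\mathbf ai}=\langle\mathbf a,\mathbf x_i\rangle$ are odd integers. For each $\mathbf a\in\mathcal A$, both values $1$ and $-1$ occur.*

*(b) Let $U_{\mathbf a}(i)=\langle\mathbf w_{\mathbf a},\Phi(i)\rangle$, with all vectors in a unit ball, and let $\Delta>0$. Suppose that for at least half of the $\mathbf a\in\mathcal A$ there are $\theta_{\mathbf a}\in[-1,1]$ and $\Delta_{\mathbf a}\ge\Delta$ with*

$$u_{\mathbf ai}\big(U_{\mathbf a}(i)-\theta_{\mathbf a}\big)\ge\Delta_{\mathbf a}\ \text{ if }|u_{\mathbf ai}|=1,\qquad|U_{\mathbf a}(i)-\theta_{\mathbf a}|\le\tfrac54\Delta_{\mathbf a}\ \text{ otherwise.}\tag{8}$$

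*Then $\Delta\le256\,D^{1/4}/\sqrt N$.*

In both constructions the targets are indexed by $\mathbf a\in\mathcal A$. There are also $s$ *spacers*, which are objects whose ranks are distinct, consecutive, and independent of the target. Let $\tau(x,x')$ be the sign of the rank difference if both objects are spacers, and zero otherwise.

*Part (i).* Take the objects $1,\dots,N$ with $N=\lfloor n/2\rfloor$, and $s=\lfloor(q-3)/2\rfloor$ spacers. Object $i$ has rank 1 if $u_{\mathbf ai}=-1$, rank 2 if $|u_{\mathbf ai}|\ge3$, and rank $s+3$ if $u_{\mathbf ai}=1$. The spacers have ranks $3,\dots,s+2$.

Put $\bar{\mathbf a}=(\mathbf a,1)$. Represent object $i$ by $\bar{\mathbf x}=(\mathbf x_i,0)$ and every spacer by $\bar{\mathbf x}=(\mathbf 0,2)$. These vectors have norm at most $\sqrt{2D}$. For two objects, with $u=\langle\bar{\mathbf a},\bar{\mathbf x}\rangle$ and $u'=\langle\bar{\mathbf a},\bar{\mathbf x}'\rangle$, define

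$$G=uu'(u'-u)+\tau=(uu')^2\Big(\frac1u-\frac1{u'}\Big)+\tau .$$

The sign of this integer orders the objects by $1/u$, with the spacers in their fixed order. So $G$ is transitive, and $G\ge1$ whenever the first object has the higher rank. It is the inner product of $(\bar{\mathbf a}^{\otimes3},1)$ with the antisymmetric feature

$$\big(\bar{\mathbf x}\otimes\bar{\mathbf x}'\otimes\bar{\mathbf x}'-\bar{\mathbf x}'\otimes\bar{\mathbf x}\otimes\bar{\mathbf x},\ \tau\big).$$

The two norms are at most $2(2D)^{3/2}$ and $3(2D)^{3/2}$. The preference margin is therefore at least $1/(48D^3)$.

Now take a utility representation with margin $\gamma'$. Let $\theta_{\mathbf a}+\Delta_{\mathbf a}$ be the least utility in rank $s+3$, and let $\theta_{\mathbf a}-\Delta_{\mathbf a}$ be the greatest utility in rank 1. All other utilities lie between these two, so (8) holds. The spacers force $2\Delta_{\mathbf a}\ge(s+1)\gamma'\ge q\gamma'/4$. Lemma 1 gives (i).

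*Part (ii).* Let $Y=\lceil50\ln n\rceil$, $N=\lfloor n/(2Y)\rfloor$ and $s=\lfloor q/2\rfloor$, and assume $q\ge4Y$. Besides the spacers, the objects are the pairs $(y,i)$ with *level* $y\in\{1,\dots,Y\}$ and $i\le N$. The spacers have level 0. Objects are ranked by $y\cdot\operatorname{sign}u_{\mathbf ai}$, with the spacers in the middle. This uses $2Y+s\le q$ ranks.

For two objects with levels $y,y'$ and inner products $u,u'$, define

$$G=\begin{cases}u&\text{if }y>y',\\-u'&\text{if }y<y',\\u-u'&\text{if }y=y'\ge1,\\ \tau&\text{if }y=y'=0.\end{cases}$$

The sign of this integer orders the objects first by rank and then by $u$. So $G$ is transitive, and $G\ge1$ whenever the first object has the higher rank. It is the inner product of $(\mathbf a,1)$ with an antisymmetric feature, namely $(\mathbf x_i,0)$, $(-\mathbf x_{i'},0)$, $(\mathbf x_i-\mathbf x_{i'},0)$ or $(\mathbf 0,\tau)$ in the four cases. The preference margin is therefore at least $1/(4D)$.

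Take a utility representation with margin $\gamma'$. We may assume $\gamma'\ge n^{-2}$, since otherwise there is nothing to prove. For a fixed $\mathbf a$, consider on each level $y\ge1$ the interval from the greatest utility with $u<0$ to the least utility with $u>0$. Let $W_y$ be its length. All utilities of level $y$ lie in the interval of level $y+1$, and those of the spacers lie in the interval of level 1. Hence the intervals are nested and

$$n^{-2}\le q\gamma'/2\le W_1\le\dots\le W_Y\le2 .$$

At most $\ln(2n^2)/\ln(9/8)\le(Y-1)/2$ levels $y<Y$ can have $W_{y+1}>\frac98W_y$. By averaging, some fixed level $y$ has $W_{y+1}\le\frac98W_y$ for at least half of the $\mathbf a$.

For these $\mathbf a$, let $\theta_{\mathbf a}$ be the midpoint of the interval of level $y$, and put $\Delta_{\mathbf a}=W_y/2\ge q\gamma'/4$. Every utility of level $y$ is within $\Delta_{\mathbf a}+W_{y+1}-W_y\le\frac54\Delta_{\mathbf a}$ of $\theta_{\mathbf a}$. So (8) holds on this level, and Lemma 1 gives (ii).

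The first statement of the corollary follows from Theorem 3, Theorem 2, and $\Gamma_q\le\Gamma_2$. Its hypothesis implies $\gamma\ln n\to\infty$, so Theorem 2 applies. The second statement follows from (i), (ii), and (2). □

For $q=\lceil C\ln n\rceil$, Corollary 2 locates the change of the exponent from $1/2$ to $1/4$ between margins of order $1/\ln n$ and $\ln\ln n/\ln n$. In particular, $C/\gamma$ in Theorem 3 cannot be replaced by $C/\gamma^{\beta}$ for any $\beta<1$.

## 5 Discussion and Conclusion

In this paper we compared the latent utility model of Herbrich et al. (1999) with linear classification of pairs, allowing the best kernel on both sides. Every ranking has a utility, but that utility need not inherit the margin of the ranking. For two ranks and $n^{-1/2}\le\gamma\le(\ln n)^{-2}$, the margin that can be retained is of order $\sqrt\gamma\,n^{-1/4}$. It is attained by the kernel (4), which can be inserted into their algorithm as it stands. From three ranks on, an inverse polylogarithmic margin on pairs may leave the utility almost no better off than a table. The classifiers in our examples are already transitive, so these losses cannot be attributed to the requirement of transitivity.

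Our results concern representations. They limit the margin that enters a risk bound and, in Theorem 2(ii), the accuracy available with few features. They are not lower bounds on the number of training examples needed by a particular algorithm.

Two questions remain. First, for a small constant $\gamma$, is $\Gamma_2(n,\gamma)$ polynomially larger than $n^{-1/4}$, as Theorem 2 still permits? Second, for a fixed $q\ge3$, where between $\gamma\approx(\ln n)^{-3}$ and $\gamma\approx(\ln n)^{-1}$ does the exponent change?

## A Proof of Lemma 1

We use the pattern matrix method (Sherstov 2011) with an explicit dual polynomial. We then sample $N$ columns, which is what brings the bound to the level of the table. Put $j=\lceil\log_2N\rceil$ and $D=15(2j+1)$, an odd number.

**An interpolation formula** For $k=1,\dots,j$ let

$$t_k=3(2k-1),\qquad \lambda_k=\frac1{t_k}\prod_{l\le j,\ l\ne k}\frac{t_l^2-1}{t_l^2-t_k^2}.$$

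If $P$ is a polynomial of degree at most $2j$, then $P(t)-P(-t)=tQ(t^2)$ with $\deg Q\le j-1$. Lagrange interpolation of $Q$ at the points $t_k^2$ gives

$$P(1)-P(-1)=\sum_k\lambda_k\big(P(t_k)-P(-t_k)\big).\tag{9}$$

Write $m=2k-1$. Dividing the product $\cos(\pi z/2)=\prod_{l\ge1}(1-z^2/(2l-1)^2)$ by its $k$-th factor and letting $z\to m$ shows that

$$\prod_{l\ge1,\ l\ne k}\Big|1-\frac{m^2}{(2l-1)^2}\Big|=\frac{\pi m}4 .$$

Since $\sum_{l>j}(2l-1)^{-2}\ge1/(4j+2)$, it follows that

$$|\lambda_k|\le\frac4{3\pi m^2}\prod_{l>j}\Big(1-\frac{m^2}{(2l-1)^2}\Big)\le\frac4{3\pi m^2}\exp\Big(-\frac{5t_k^2}{6D}\Big).\tag{10}$$

The sum of $m^{-2}$ over odd $m\ge1$ is $\pi^2/8$, so $\sum_k|\lambda_k|\le\pi/6$.

**The test function** Let $u=z_1+\dots+z_D$ be a sum of independent uniform signs, and let $p_t$ be the probability that $u=t$. The bound $\binom{2r}r\ge4^r/(2\sqrt r)$ gives $p_1\ge1/(2\sqrt D)$. For odd $t$ with $1\le t\le D/3$,

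$$\frac{p_{t+2}}{p_t}=\frac{D-t}{D+t+2}\ge e^{-3(t+1)/D}.$$

Multiplying these ratios gives $p_{t_k}\ge p_1e^{-3t_k^2/(4D)}$.

Define $F(\pm1)=\pm1/p_1$ and $F(\pm t_k)=\mp\lambda_k/p_{t_k}$, and let $F=0$ elsewhere. By (10), $|F|\le1/p_1\le2\sqrt D$. Also $\mathbf E|F(u)|\le2+\pi/3<4$. Hence

$$V:=\mathbf E F(u)^2\le8\sqrt D .$$

Expand $F(u)=\sum_{S\subseteq\{1,\dots,D\}}\hat F_S\prod_{l\in S}z_l$. By symmetrization (Minsky and Papert 1969), $\mathbf E[\prod_{l\in S}z_l\mid u]$ is a polynomial in $u$ of degree at most $|S|$. Equation (9) says that $F(u)$ is orthogonal to all polynomials in $u$ of degree at most $2j$. Therefore

$$\hat F_S=0\ \text{ for }|S|\le2j,\qquad\sum_S\hat F_S^2=V.\tag{11}$$

**The vectors** Divide $2D$ coordinates into $D$ blocks of two. Let $\mathcal A_0$ be the set of vectors that have one entry $\pm1$ and one entry 0 in each block, and let $\mathbf E_{\mathbf a}$ denote the average over $\mathcal A_0$. Draw $\mathbf x_1,\dots,\mathbf x_N$ independently and uniformly from $\{\pm1\}^{2D}$.

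Each block contributes $\pm1$ to $u_{\mathbf ai}$, so $u_{\mathbf ai}$ is odd. If either $\mathbf a$ or $\mathbf x_i$ is fixed and the other is uniform, these contributions are independent uniform signs.

Put $R_{ii'}=\mathbf E_{\mathbf a}F(u_{\mathbf ai})F(u_{\mathbf ai'})$. Averaging over the signs and positions of the entries of $\mathbf a$ gives

$$R_{ii'}=\sum_S\hat F_S^2\prod_{l\in S}\kappa_l ,$$

where $\kappa_l$ is half the inner product of the $l$-th blocks of $\mathbf x_i$ and $\mathbf x_{i'}$. Thus $R_{ii}=V$. For $i\ne i'$ the $\kappa_l$ are independent, with mean 0 and variance $1/2$. So (11) gives

$$\mathbf ER_{ii'}^2=\sum_S\hat F_S^4\,2^{-|S|}\le V^22^{-2j}\le V^2/N^2 .$$

It follows that $\mathbf E\sum_{i,i'}|R_{ii'}|\le 2NV$. By Markov's inequality, with probability at least $3/4$,

$$\sum_{i,i'}|R_{ii'}|\le8NV.\tag{12}$$

For $\mathbf a\in\mathcal A_0$, let $m_+$, $m_-$ and $m_0$ be the sums of $|F(u_{\mathbf ai})|/N$ over the indices with $u_{\mathbf ai}=1$, $u_{\mathbf ai}=-1$ and $|u_{\mathbf ai}|\ge3$, respectively. Their means are $1$, $1$ and at most $\pi/3$. Their variances are at most $V/N$.

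Call $\mathbf a$ *good* if $m_+,m_-\ge7/8$ and $m_0\le6/5$. By Chebyshev's inequality, a given $\mathbf a$ fails to be good with probability at most $192V/N$, which is at most $1/8$ for $N\ge C$. With probability at least $3/4$, therefore, at least half of $\mathcal A_0$ is good. We fix vectors $\mathbf x_i$ for which this and (12) hold, and let $\mathcal A$ be the set of good vectors. Property (a) follows.

**The bound** If $\mathbf a\in\mathcal A$ satisfies (8), then

$$\frac1N\sum_iF(u_{\mathbf ai})\big(U_{\mathbf a}(i)-\theta_{\mathbf a}\big)\ge\Delta_{\mathbf a}\Big(m_++m_--\frac54m_0\Big)\ge\frac\Delta4 .$$

By assumption this applies to at least a quarter of $\mathcal A_0$. The vectors $(\mathbf w_{\mathbf a},-\theta_{\mathbf a})$ and $\bar\Phi(i)=(\Phi(i),1)$ have norm at most $\sqrt2$. The Cauchy–Schwarz inequality and (12) now give

$$\frac\Delta{16}\le\sqrt2\,\Big(\mathbf E_{\mathbf a}\Big\|\frac1N\sum_iF(u_{\mathbf ai})\bar\Phi(i)\Big\|^2\Big)^{1/2}\le\frac2N\Big(\sum_{i,i'}|R_{ii'}|\Big)^{1/2}\le\frac{16D^{1/4}}{\sqrt N}.$$

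This is (b). □

## B Results Used from the Literature

**Fact 1 (Grothendieck's inequality; see Krivine 1979).** *For a real matrix $(m_{ij})$ and vectors $\mathbf u_i,\mathbf v_j$ in the unit ball of a real Hilbert space,*

$$\sum_{i,j} m_{ij}\langle\mathbf u_i,\mathbf v_j\rangle\le2\max_{\alpha_i,\beta_j\in\{\pm1\}}\sum_{i,j} m_{ij}\alpha_i\beta_j .$$

**Fact 2 (Warren 1968).** *If $M\ge m$, then $M$ real polynomials of degree at most $k$ in $m$ variables attain at most $(4ekM/m)^m$ sign patterns in $\{\pm1\}^M$.*

**Fact 3 (Johnson and Lindenstrauss 1984).** *For $0<\eta<1$, any $m\ge2$ vectors in a unit ball can be mapped into dimension at most $C\eta^{-2}\ln m$ so that every inner product changes by at most $\eta$.*

**Fact 4 (see Gilyén et al. 2019).** *For $0<\gamma\le1$ and $0<\eta<1/2$ there is an odd real polynomial $A$ of degree at most $C\gamma^{-1}\ln(1/\eta)$ with $|A|\le1$ on $[-1,1]$ and $A\ge1-\eta$ on $[\gamma,1]$.*
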